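# Whole-Sequence Convergence of Single-Loop Bilevel Optimization without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop methods for Bi-Level Optimization (BLO) handle a merely convex lower level by adding to it a vanishing multiple of the upper-level objective. Their known guarantees bound a KKT residual at the best iterate and rely on a constraint qualification or on bounded multipliers. We remove these conditions for all subanalytic data, in particular for real analytic and semialgebraic data. Every bounded run of Bilevel Alternating Gradient with Dual Correction (BAGDC) has a convergent upper-level sequence of finite length, even if the hyper-objective is discontinuous. The rate is polynomial for all but finitely many schedule exponents. The main tool is a Łojasiewicz theorem for time-dependent objectives: bounded trajectories of $\dot x=-\nabla_xV(x,t)$ have finite length for every $C^1$ globally subanalytic $V$, with no assumption on its limit as $t\to\infty$. We also show that the usual KKT residual can be arbitrarily small at every upper-level point. One additional term turns it into a meaningful stationarity measure, and BAGDC drives this corrected measure to zero.

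## 1 Introduction

Bi-Level Optimization (BLO) is a standard model for hyperparameter optimization and meta learning [4]. An Upper-Level (UL) objective is minimized over the solutions of a Lower-Level (LL) problem. If the LL problem is strongly convex, it suffices to alternate single steps on the LL variable, a multiplier and the UL variable [1, 5].

Multiple LL minimizers make the problem much harder. The hyper-objective may be discontinuous, and finding small hypergradients is intractable in the worst case [6]. One line of work restores regularity through Polyak–Łojasiewicz (PL), Morse or Morse–Bott conditions [7–10]. Another keeps mere convexity and aggregates the two objectives with a vanishing weight [3]. Its single-loop form is the BAGDC method of Liu, Liu, Yao, Zeng and Zhang [1]. The KKT guarantees for BAGDC and its successor [2] use the linear independence constraint qualification (LICQ) or bounded multipliers. Other methods have residual bounds without regularity [11, 12], and recent work studies limiting stationarity with unbounded multipliers or nonunique LL solutions [13, 14]. To our knowledge, none of these results shows that the iterates of a single-loop method converge for a general convex LL problem.

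For a fixed objective, convergence of iterates comes from the theory of Łojasiewicz and Kurdyka [15–17]. Time-dependent results are known for decaying perturbations of a fixed analytic function [18], for convex objectives [19], and for tame sweeping processes [20]. Schechtman [21] describes the limits of gradients of a definable family. These results do not give convergence here: the aggregated hyper-objectives are nonconvex, their gradients can blow up, and their limit can be discontinuous.

### 1.1 Our Motivations and Contributions

Aggregation was introduced to handle multiple LL minimizers. Yet LICQ forces the LL minimizer to be unique at generic nearby UL points, and without a qualification the KKT residual can lose its meaning (Section 2.1). This leaves a basic question open. *Does a single-loop method converge on a merely convex LL problem without any constraint qualification, and what is its limit?*

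Our answer uses the algorithm and stepsizes of [1] unchanged. The only added hypothesis is that the objectives are subanalytic. Our contributions are as follows.

- We prove a finite-length theorem for inexact gradient trajectories of time-dependent objectives (Theorem 3.1). It also applies to gradient descent with a varying smoothing or penalty parameter.
- We prove that the UL iterates of BAGDC converge, with a last-iterate rate (Theorem 3.2). We also improve the bound $O(K^{-(1-11p)}\ln K)$ of [1] on the squared regularized hypergradient to $o(K^{-2(1-11p)})$.
- We correct the KKT residual and determine what the corrected residual certifies (Theorem 3.3). BAGDC controls it because the necessary multiplier estimate holds automatically.
- We show that both levels converge to a stationary point of the true hyper-objective, unless the UL limit lies in a lower-dimensional set determined by the LL problem. Under a local error bound, which covers LICQ and PL, they converge to a KKT point (Theorem 3.4).

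## 2 Bilevel Alternating Gradient and Its Stationarity Measure

We consider
$$\min_{x\in\mathbb R^n,\,y\in\mathbb R^m}F(x,y)\quad\text{s.t.}\quad y\in S(x):=\arg\min f(x,\cdot),\tag{1}$$
where $f(x,\cdot)$ is convex and $F(x,\cdot)$ is strongly convex. Write $z=(x,y)$. The feasible set is $M=\{z:\nabla_yf(z)=0\}$, and $J(z)$ denotes the $m\times(n+m)$ Jacobian of $\nabla_yf$. If $S(x)\ne\emptyset$, let $y^*(x)$ minimize $F(x,\cdot)$ over $S(x)$. The hyper-objective is $\varphi(x)=F(x,y^*(x))$.

Fix $\lambda>0$. For $0<\mu<1$, let $\psi_\mu=\mu\lambda F+(1-\mu)f$ and define
$$y^*_\mu(x)=\arg\min\psi_\mu(x,\cdot),\qquad \varphi_\mu(x)=F(x,y^*_\mu(x)),\qquad v^*_\mu(x)=[\nabla^2_{yy}\psi_\mu]^{-1}\nabla_yF.$$
Then $\nabla\varphi_\mu=\nabla_xF-\nabla^2_{xy}\psi_\mu\,v^*_\mu$, with all derivatives evaluated at $(x,y^*_\mu(x))$. BAGDC [1] is the iteration
$$\begin{aligned}
y_{k+1}&=y_k-\beta\nabla_y\psi_{\mu_k}(x_k,y_k),\\
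v_{k+1}&=v_k+\eta_k\big(\nabla_yF(x_k,y_{k+1})-\nabla^2_{yy}\psi_{\mu_k}(x_k,y_{k+1})v_k\big),\\
x_{k+1}&=x_k-\alpha_kd_k,\qquad d_k=\nabla_xF(x_k,y_{k+1})-\nabla^2_{xy}\psi_{\mu_k}(x_k,y_k)v_{k+1}.
\end{aligned}\tag{2}$$
Its progress is measured in [1] by
$$\mathrm{KKT}(z,v)=\|\nabla F(z)-J(z)^\top v\|^2+\|\nabla_yf(z)\|^2.$$

### 2.1 Fundamental Issues and Counter-Examples

LICQ says that $J$ has full row rank. Where it holds, $M$ is an $n$-dimensional manifold. By Sard's theorem, its fibers over almost all $x$ are discrete, and hence singletons by convexity. Thus LICQ excludes persistent nonuniqueness. In that regime, a small residual may say nothing about $x$.

**Example 1 (Every UL point has arbitrarily small residual).** Let
$$F=\tfrac12(x^2+\|y\|^2),\qquad f=\tfrac12(y_1-xy_2)^2,\qquad x\in\mathbb R,\ y\in\mathbb R^2.$$
Each $S(x)$ is a line through the origin, and $\varphi(x)=x^2/2$. For any $x$, take $y=(\epsilon,0)$ and $v=-(x/\epsilon)(x,1)$. Then $\nabla_yf=\epsilon(1,-x)$, $\nabla^2_{yy}f\,v=0$ and $\nabla^2_{xy}f\,v=x$. Hence $\mathrm{KKT}=\epsilon^2(2+x^2)$, which tends to zero with $\epsilon$.

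The second example limits what any theorem about BAGDC can promise.

**Example 2 (An exceptional limit).** Let $F=\frac12(y-1)^2$ and $f=\frac14y^4-x^3y$. Then $S(x)=\{x\}$ and $\varphi'(0)=-1$. Take $\lambda=1$, $\beta\le1/3$, $x_0=0$ and $y_0\in[0,1]$. Iteration (2) keeps $y_k\in[0,1]$ and $x_k=0$ for all $k$. Its limit is not stationary for $\varphi$.

### 2.2 A Corrected KKT Residual

We add one term, which requires no further derivative evaluations:
$$\mathrm{KKT}^+(z,v)=\mathrm{KKT}(z,v)+\|v\|^2\|\nabla_yf(z)\|^2.$$
Call $\bar z$ **certified** if $\mathrm{KKT}^+(z_j,v_j)\to0$ for some $z_j\to\bar z$ and some $v_j$. This is a norm version of the complementary approximate KKT condition of Andreani, Martínez and Svaiter [22].

The scale of the correction is sharp. In Example 1, $\|v\|\|\nabla_yf\|=|x|(1+x^2)$, so boundedness of this product is not enough. Conversely, take $F=\frac12(y-1)^2$ and $f=y^{2N}$. Approaching the solution with $\mathrm{KKT}\to0$ requires $|v|\asymp|y|^{2-2N}$. For any $\epsilon>0$, the stronger demand $|v|^{1+\epsilon}|\nabla_yf|\to0$ therefore rejects the global solution when $N$ is large.

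## 3 Theoretical Investigation

This section states the results. All proofs are in the Supplemental Material.

**Assumption 3.1.** The functions $F,f$ are subanalytic and $C^2$, with locally Lipschitz second derivatives. For every $x$, $f(x,\cdot)$ is convex and $F(x,\cdot)$ is $\sigma$-strongly convex.

Real analytic and semialgebraic functions are subanalytic. This includes least-squares, logistic and softmax losses. The set $S(x)$ may change dimension or be empty for some $x$.

**Assumption 3.2.** The parameters are
$$\mu_k=\bar\mu(k+1)^{-p},\quad\alpha_k=\bar\alpha\mu_k^a,\quad\eta_k=\bar\eta\mu_k^b,\qquad b>0,\quad a>b+4,\quad0<p<1/a,$$
with $\bar\mu\in(0,1)$ and $\bar\alpha,\bar\eta,\beta>0$. The iterates $z_k$ lie in a compact subset of a product of open balls $\mathcal B=\mathcal B_x\times\mathcal B_y$, and $\beta\sup_{\mathcal B}\|\nabla^2_{yy}f\|<2$.

The schedule of [1] is $(a,b)=(11,4)$. Boundedness of $z_k$ is also assumed in [1, Theorem 3.2]. We do not assume that $v_k$ is bounded.

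### 3.1 General Results for LL Merely Convex Case

The descent inequality in [1] has the nonsummable error $(\mu_k-\mu_{k+1})/\mu_k$. We replace it by a general theorem. Below, *definable* refers to the structure generated by globally subanalytic sets and real power functions [24, 25]. For a function of $(x,t)$, $\nabla$ means the gradient in $x$.

**Theorem 3.1 (Time-dependent Łojasiewicz theorem).** *Let $\Omega\subset\mathbb R^n\times(1,\infty)$ be open, definable and bounded in $x$. Let $V:\Omega\to\mathbb R$ be definable and $C^1$, and put $U=At^qV$ with $A>0$ and $q\in\mathbb R$. Suppose that a locally Lipschitz curve satisfies $(x(t),t)\in\Omega$ for all large $t$ and, almost everywhere,*
$$\|t\dot x(t)+\nabla U(x(t),t)\|\le\kappa\|\nabla U(x(t),t)\|+Ct^{-\delta},\tag{3}$$
*where $0\le\kappa<1$ and $\delta>0$. Then:*

1. *There is a definable function $\ell$ with $U(x(t),t)-\ell(t)\to0$. Moreover, $\int^\infty\|\nabla U(x(t),t)\|^2\,dt/t<\infty$.*
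2. *The curve has finite length, and $\int_t^\infty\|\dot x\|=O((\ln t)^{-\nu})$ for some $\nu>0$.*
3. *If $q$ lies outside a finite set depending only on $V$ and $\Omega$, then $\int_t^\infty\|\dot x\|=O(t^{-\nu})$ for some $\nu>0$.*

The choice $A=q=1$ covers $\dot x=-\nabla V(x,t)$. The logarithmic rate does occur, as $t\dot x=-x^3$ shows. Smoothness without definability is insufficient even for autonomous systems [17].

**Corollary 3.1.** *Let $V$ be definable and $C^2$ on $\mathcal B_x\times(0,\infty)$, with $\|\nabla^2_{xx}V\|\le1/4$. Every sequence $x_{k+1}=x_k-\nabla V(x_k,k)$ that stays in $\mathcal B_x$ has finite length.*

Here the stepsize and any smoothing or penalty schedule are absorbed into $V$. For BAGDC, we take
$$V(x,t)=\varphi_{1/t}(x),\qquad\Omega=\{(x,t):t>1,\ (x,y^*_{1/t}(x))\in\mathcal B\}.\tag{4}$$

**Proposition 3.1.** *Under Assumptions 3.1 and 3.2, the piecewise linear interpolation of $x_k$, reparametrized by $t=1/\mu$, eventually lies in $\Omega$ and satisfies (3) with $q=1/p-a$, $\kappa=1/2$ and $\delta=1$.*

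The next estimate takes the place of LICQ. Strong convexity alone gives only $\mu\|v^*_\mu\|=O(1)$, which is the insufficient scale seen in Example 1.

**Proposition 3.2.** *Under Assumption 3.1, there are $C,\delta>0$ such that*
$$\mu^2\|v^*_\mu(x)\|^2\le C\mu^\delta\big(1+\|\nabla\varphi_\mu(x)\|\big)$$
*for all sufficiently small $\mu$ and all $x$ with $(x,y^*_\mu(x))\in\mathcal B$.*

**Theorem 3.2 (Convergence of BAGDC).** *Under Assumptions 3.1 and 3.2, there are $\bar x$, $\bar F$ and $\nu>0$ with the following properties.*

1. *We have $x_k\to\bar x$ and $\sum_{j\ge k}\|x_{j+1}-x_j\|=O((\ln k)^{-\nu})$. The bound is $O(k^{-\nu})$ unless $p$ belongs to a finite set depending only on $F,f,\lambda,a,\mathcal B$.*
2. *We have $F(z_k)=\bar F+O(k^{-\nu})$ and $\|\nabla_yf(z_k)\|=O(k^{-p})$.*
3. *We have*
$$\min_{K/2\le k\le K}\|\nabla\varphi_{\mu_k}(x_k)\|^2=o\big(K^{-2(1-ap)}\big),\qquad\min_{K/2\le k\le K}\mathrm{KKT}^+(z_k,v_k)=O(K^{-\nu}).$$
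*In particular, some cluster point $(\bar x,\bar y)$ is certified.*
4. *If $(a+3)p<1$, then $\mathrm{KKT}^+(z_k,v_k)=O(k^{-\nu})$, and every cluster point is certified.*

The following theorem explains what a certificate means.

**Theorem 3.3 (Meaning of the corrected residual).** *Suppose Assumption 3.1 holds.*

1. *Every local minimizer of (1) is certified.*
2. *There is a finite partition of $M\cap\mathcal B$ into subanalytic $C^1$ manifolds $M_i$, depending only on $f$ and $\mathcal B$, such that every certified point of $M_i$ is critical for $F|_{M_i}$. Hence $F$ takes finitely many values on the certified points in $\mathcal B$.*
3. *There is a closed subanalytic set $Z\subset\mathbb R^n$ of dimension less than $n$, depending only on $f$ and $\mathcal B$, with the following property. If $x\notin Z$ and $(x,y^*(x))\in\mathcal B$, then $\varphi$ is differentiable at $x$, and $(x,y^*(x))$ is certified if and only if $\nabla\varphi(x)=0$.*
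4. *Suppose that, near a feasible point $\bar z$,*
$$\operatorname{dist}(z,M)\le C\|\nabla_yf(z)\|.\tag{5}$$
*Then $\bar z$ is certified if and only if $\mathrm{KKT}(\bar z,v)=0$ for some $v$.*

The partition and the set $Z$ are fixed before the UL objective, the initialization and the stepsizes are chosen.

### 3.2 Special Discussion for Regular Limits

At a regular limit, the LL sequence converges as well and selects the optimistic response.

**Theorem 3.4.** *Suppose Assumptions 3.1 and 3.2 hold, together with one of the following conditions:*

- *(a) $\bar x\notin Z$;*
- *(b) the error bound (5) holds near every cluster point of $z_k$.*

*Then $z_k\to(\bar x,y^*(\bar x))$ at the rates in Theorem 3.2(1), possibly with a smaller $\nu$. In case (a), $\nabla\varphi(\bar x)=0$. In case (b), the limit is a KKT point.*

Condition (5) follows from LICQ. It also follows from a PL inequality for $f(x,\cdot)$ that is locally uniform in $x$, and so it holds in Example 1. Example 2 shows that the stationarity conclusions can fail when neither (a) nor (b) holds.

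## 4 Conclusion

For subanalytic BLO with a convex LL problem and a UL objective strongly convex in $y$, bounded runs of BAGDC have convergent UL iterates without a constraint qualification. The proof rests on a finite-length theorem for time-dependent gradient systems, and a corrected KKT residual identifies the limit. The exponent $\nu$ is not uniform over problems, so these rates do not conflict with worst-case hardness [6]. Convergence of $y_k$ outside the two cases of Theorem 3.4 remains open.

# Supplemental Material

The positive constants $c,C$ may change between lines, and a positive exponent $\delta$ may be decreased. We use the following facts about definable sets [24, 25]. They also hold within the smaller structure of globally subanalytic sets, which contains $F|_{\mathcal B}$ and $f|_{\mathcal B}$.

- **(D1)** Definability is preserved by first-order constructions, including derivatives, infima and pointwise limits. A definable family of nonempty sets has a definable selection.
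- **(D2)** Finitely many definable sets and maps admit a compatible finite decomposition into $C^2$ cells on which the maps are $C^2$. In a definable family, the number of cells in a fiber is uniformly bounded. In a plane with coordinates $(u,t)$, the cells over large $t$ are finitely many ordered graphs $u=\ell_i(t)$ and the open *bands* that they delimit.
- **(D3)** A definable function $\chi(t)$ is eventually zero or asymptotic to a nonzero multiple of $t^r$. In the globally subanalytic case, $r$ is rational.
- **(D4)** The critical values of a definable $C^1$ map into $\mathbb R^d$ form a set of dimension less than $d$. Taking the closure of a definable set preserves its dimension.

By (D3), a bounded definable $\chi$ converges at a power rate. It also satisfies $t\dot\chi(t)=O(t^{-\delta})$. Indeed, $t\dot\chi$ has a limit in $[-\infty,\infty]$, and boundedness forces that limit to be zero.

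## A Proofs of Theorem 3.1 and Corollary 3.1

In the three lemmas, $h(x,t)$ is a definable $C^1$ function on an open set that is bounded in $x$. Put
$$\rho_h(u,t)=\inf\{\|\nabla h(x,t)\|:h(x,t)=u\},\qquad\inf\emptyset=\infty.$$
Lemma A.1 is close in spirit to [20], and Lemma A.2 is the argument of [16] with a parameter. Step 3 below absorbs errors into the energy as in [18]. The finite set in Step 4 is analogous to the characteristic exponents of [27].

**Lemma A.1.** *If $h$ is bounded on a definable set $D$, then for some $\delta>0$ and all large $t$,*
$$|t\partial_th|\le t^{-\delta}(1+\|\nabla h\|)\quad\text{on }D.$$

*Proof.* Let $r(t)$ be the supremum of $\min\{1,|t\partial_th|/(1+\|\nabla h\|)\}$ over the fiber $D_t$, and zero if the fiber is empty. If $r$ is not eventually zero, select a definable $\xi(t)\in D_t$ attaining at least $r(t)/2$. Both $\xi(t)$ and $h(\xi(t),t)$ are bounded and definable. Hence
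$$|t\partial_th|=\Big|t\frac{d}{dt}h(\xi(t),t)-\langle\nabla h,t\dot\xi\rangle\Big|\le Ct^{-\delta}(1+\|\nabla h\|)$$
at $(\xi(t),t)$. Thus $r(t)=O(t^{-\delta})$, and decreasing $\delta$ removes the constant. ∎

**Lemma A.2.** *We have $\int_{\mathbb R}du/\rho_h(u,t)\le C$, uniformly in $t$.*

*Proof.* For $\epsilon>0$ and each attained value $u$, select definably $\xi(u,t,\epsilon)$ with $h(\xi,t)=u$ and $\|\nabla h(\xi,t)\|\le\rho_h(u,t)+\epsilon$. By (D2), the range of $u$ splits into a uniformly bounded number of points and intervals on which $\xi$ is $C^1$ with monotone coordinates. Since $\xi$ is bounded, $\int\|\partial_u\xi\|\,du\le C$. Differentiating $h(\xi,t)=u$ gives $1\le(\rho_h+\epsilon)\|\partial_u\xi\|$. Divide by $\rho_h+\epsilon$, integrate, and let $\epsilon\downarrow0$. ∎

**Lemma A.3.** *There are $\theta\in[1/2,1)$ and $u_0,\delta>0$ such that*
$$|h|^\theta\le2\|\nabla h\|\quad\text{whenever }t^{-\delta}\le|h|\le u_0.$$
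*If the measure of $\{u:\rho_h(u,t)<1\}$ tends to zero, one can take $\theta=1/2$.*

*Proof.* For $0<u<1$, set
$$\rho(u,t)=\min\{1,\rho_h(u,t),\rho_h(-u,t)\},\qquad\rho_\infty(u)=\lim_{t\to\infty}\rho(u,t).$$
Lemma A.2 and Fatou's lemma give $\int_0^1du/\rho_\infty(u)<\infty$. By definability, $\rho_\infty(u)>0$ for small $u$, and $u/\rho_\infty(u)$ has a limit as $u\downarrow0$. Integrability forces the limit to be zero. Thus (D3) gives $\rho_\infty(u)\ge u^\theta$ for small $u$, with some $\theta\in[1/2,1)$.

Let $T(u)$ be the infimum of the times after which $\rho(u,t)\ge\rho_\infty(u)/2$. It is finite and definable, so $T(u)<u^{-N}$ for some $N>0$ and all small $u$. This proves the inequality with $\delta=1/N$. Under the additional hypothesis, $\int_0^1(1-\rho(u,t))\,du\to0$. Then $\rho_\infty=1$ for small $u$, so $\theta=1/2$ works. ∎

**Proof of Theorem 3.1.** A prime denotes differentiation along the curve with respect to $s=\ln t$. Write $G=\|\nabla U(x(t),t)\|$. If $\nabla h$ is a positive multiple of $\nabla U$, then (3) gives, almost everywhere,
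$$h'\le-\|\nabla h\|\big((1-\kappa)G-Ct^{-\delta}\big)+|t\partial_th|.\tag{6}$$

*Step 1: barriers.* Define
$$\Sigma_t=\{u:\rho_U(u,t)<1\},\qquad\Sigma_t^+=\Sigma_t+(-1,1).$$
By Lemma A.2 and (D2), both sets have uniformly bounded measure. Wherever $1\le\rho_U<\infty$, select definably $\xi(u,t)$ with
$$U(\xi,t)=u,\qquad\|\nabla U(\xi,t)\|\le2\rho_U(u,t).$$
Decompose the $(u,t)$-plane compatibly with $\Sigma^+$ and the domain of $\xi$. Refine so that, on each band in that domain, $\xi$ is $C^1$ and each $\partial_u\xi_i$ has constant sign.

Consider a graph $u=\ell_i(t)$ outside $\Sigma^+$, and put $h=U-\ell_i$. On $\{h=0\}$ we have $\|\nabla h\|\ge1$. By Lemma A.1 on this set, the right side of (6) is negative at every sufficiently late zero of $h$ along the curve. That right side is continuous in time, so $h$ is strictly decreasing near each such zero. There can therefore be at most one late zero.

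Thus $(U(x(t),t),t)$ eventually avoids every graph outside $\Sigma^+$. Since $\Sigma_t^+$ is open, both bands adjacent to a graph inside $\Sigma^+$ also lie inside $\Sigma^+$. Two possibilities remain. Either the curve stays in one band outside $\Sigma^+$, or it stays between two graphs $\ell^-<\ell^+$ with $(\ell^-(t),\ell^+(t))\subset\Sigma_t^+$.

*Step 2: the first possibility cannot occur.* On that band, let
$$\Theta(u,t)=\sum_i\operatorname{sign}(\partial_u\xi_i)\,\xi_i(u,t).$$
This function is bounded, definable and $C^1$. Differentiating $U(\xi,t)=u$ gives $\partial_u\Theta\ge\|\partial_u\xi\|\ge1/(2\rho_U)$. Hence $h(x,t)=\Theta(U(x,t),t)$ is bounded, its gradient is a positive multiple of $\nabla U$, and $\|\nabla h\|\ge1/2$. Also $G\ge1$. Lemma A.1 and (6) now give $h'\le-(1-\kappa)/4$ for large $s$, contradicting boundedness.

*Step 3: finite length.* In the remaining case, $\ell^+-\ell^-\le C$. Apply Lemma A.1 to $h=U-\ell^-$ on $\{\ell^-<U<\ell^+\}$. By (6) and Young's inequality,
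$$h'\le-cG^2+Ce^{-\delta s}.$$
Since $h$ is bounded along the curve, it converges, and $\int^\infty G^2\,ds<\infty$. This proves assertion 1 with $\ell=\ell^-+\lim h$.

Now set $h=U-\ell$, which tends to zero along the curve. Decrease $\delta$ so that Lemma A.3 applies to $h$, and put
$$E=h+C_1e^{-\delta s},\qquad Q=G+e^{-\delta s/2}.$$
For large $C_1$ we have $E'\le-cQ^2$. Since $E\to0$, it follows that $E>0$. Lemma A.3 gives $|h|^\theta\le2G+e^{-\theta\delta s}$ for large $s$. As $\theta\ge1/2$, we obtain $E^\theta\le CQ$. Also $\|x'\|\le CQ$ by (3). Therefore
$$-(E^{1-\theta})'\ge c\|x'\|,\qquad E'\le-cE^{2\theta}.$$
The first inequality bounds the remaining length by $CE^{1-\theta}$. The second gives $E=O(s^{-1/(2\theta-1)})$ if $\theta>1/2$, and $E=O(e^{-cs})$ if $\theta=1/2$. This proves assertion 2.

*Step 4: polynomial rate.* By Lemma A.3 and Step 3, it suffices to show that the measure $|\Sigma_t|$ tends to zero. Define
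$$w(\epsilon,t)=\epsilon^{-1}\big|\{u:\rho_V(u,t)<\epsilon\}\big|.$$
This function is definable, since the measure is a sum of boundedly many interval lengths. Fubini's theorem and Lemma A.2 give
$$\int_0^\infty w(\epsilon,t)\frac{d\epsilon}{\epsilon}=\int_{\mathbb R}\frac{du}{\rho_V(u,t)}\le C.$$
Moreover, $|\Sigma_t|=w(\epsilon_t,t)$ with $\epsilon_t=1/(At^q)$.

Decompose $\{\epsilon>0\}$ so that $w$ is monotone in $\epsilon$ on each band. By (D3), the separating graphs are asymptotic to multiples of finitely many powers $t^{-q_i}$. If $q$ differs from every $q_i$, then for some $\delta>0$ the interval $[t^{-\delta}\epsilon_t,t^\delta\epsilon_t]$ eventually lies in one band. On one side of $\epsilon_t$ in this interval, $w\ge w(\epsilon_t,t)$. Hence $|\Sigma_t|\,\delta\ln t\le C$, which proves assertion 3. ∎

**Proof of Corollary 3.1.** The definable function $\sup_x\|\nabla V(x,t)\|$ is bounded at the integers, because the steps are bounded and $\nabla V$ is uniformly Lipschitz in $x$. It is therefore bounded for large $t$. Applying Lemma A.1 to each component of $\nabla V$ gives $\|\partial_t\nabla V\|\le Ct^{-1-\delta}$. The linear interpolation of the sequence thus satisfies
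$$\|\dot x+\nabla V(x,t)\|\le\tfrac14\|\dot x\|+Ct^{-1-\delta}.$$
This implies (3) with $A=q=1$ and $\kappa=1/3$. ∎

## B Proofs of Propositions 3.1 and 3.2

The equation $\nabla_y\psi_\mu=0$ and the implicit function theorem show that the set $\Omega$ in (4) is open and definable, and that $V$ is bounded, definable and $C^1$.

Put $H=\nabla^2_{yy}\psi_\mu\succeq\lambda\sigma\mu I$. On $\Omega$, we have $\|v^*_\mu\|\le C/\mu$, and $y^*_\mu(x)$ has local Lipschitz modulus at most $C/\mu$ in $(x,\mu)$. Differencing $Hv^*_\mu=\nabla_yF$ shows that $v^*_\mu(x)$, and hence $\nabla\varphi_\mu(x)$, has local Lipschitz modulus at most $C/\mu^3$.

We also use an elementary recursion bound. Suppose $0<\gamma_k<1$, $k\gamma_k\to\infty$, and $w_k$ is a positive multiple of a power of $k$. Then
$$u_{k+1}\le(1-\gamma_k)u_k+\gamma_kw_k\quad\Longrightarrow\quad u_k\le Cw_k.\tag{7}$$
This follows by induction with $C\ge2$, since eventually $w_{k+1}\ge(1-\gamma_k/2)w_k$.

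**Proof of Proposition 3.1.** All estimates below are for large $k$. Write $y_k^*=y^*_{\mu_k}(x_k)$, $v_k^*=v^*_{\mu_k}(x_k)$, $g_k=\nabla\varphi_{\mu_k}(x_k)$, and
$$r_k=\|\nabla_y\psi_{\mu_k}(z_k)\|,\qquad e_k=\|v_k-v_k^*\|,\qquad\Delta_k=\|x_{k+1}-x_k\|+\mu_k-\mu_{k+1}.$$

*Step 1: rough bounds.* Since $\eta_k\to0$,
$$\|v_{k+1}\|\le(1-c\eta_k\mu_k)\|v_k\|+C\eta_k.$$
Induction gives $\|v_k\|\le C/\mu_k$. As $1/k\le C\mu_k^a$, it follows that $\Delta_k\le C\mu_k^{a-1}$.

The LL step multiplies $\nabla_y\psi_{\mu_k}$ by $I-\beta\bar H$, where $\bar H$ is an average of Hessians over a segment in $\mathcal B$. This matrix has norm at most $1-c\mu_k$. Consequently,
$$r_{k+1}\le(1-c\mu_k)r_k+C\Delta_k,\qquad\|y_k-y_k^*\|+\|y_{k+1}-y_k^*\|\le Cr_k/\mu_k,$$
where the second inequality uses strong convexity. By (7), $r_k\le C\mu_k^{a-2}$, so
$$\|y_k-y_k^*\|\le C\mu_k^{a-3},\qquad\|\nabla_yf(z_k)\|\le C\mu_k.\tag{8}$$

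For $\tau\in[k,k+1]$, define $x(\tau)=x_k-(\tau-k)\alpha_kd_k$, $\mu(\tau)=\bar\mu(\tau+1)^{-p}$ and $\alpha(\tau)=\bar\alpha\mu(\tau)^a$. By (8), $(x_k,y_k^*)$ stays a fixed distance inside $\mathcal B$. While $(x(\tau),y^*_{\mu(\tau)}(x(\tau)))$ remains in $\mathcal B$, it moves by at most $C\Delta_k/\mu_k\to0$ over the interval. Hence it never leaves $\mathcal B$, and the Lipschitz bounds apply along the interpolation.

*Step 2: relative error.* We have
$$v_{k+1}-v_k^*=(I-\eta_kH)(v_k-v_k^*)+\eta_k(\nabla_yF-Hv_k^*),$$
with derivatives at $(x_k,y_{k+1})$. The last bracket has norm at most $C\mu_k^{-2}r_k$. Thus
$$e_{k+1}\le(1-c\eta_k\mu_k)e_k+C\eta_k\mu_k^{-2}r_k+C\mu_k^{-3}\Delta_k,\qquad\|d_k-g_k\|\le C(e_k+\mu_k^{-2}r_k).$$
Set $E_k=r_k+\mu_k^3e_k$, $\Gamma_k=\mu_k^3\|g_k\|$ and $\gamma_k=c\eta_k\mu_k$. Using $\eta_k\to0$, we obtain
$$\begin{aligned}
E_{k+1}&\le(1-\gamma_k)E_k+C\Delta_k,\\
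\Gamma_{k+1}&\ge(1-C/k)\Gamma_k-C\Delta_k,\\
\Delta_k&\le C\alpha_k\mu_k^{-3}(\Gamma_k+E_k)+C\mu_k/k.
\end{aligned}$$
Both $1/k$ and $\alpha_k\mu_k^{-3}$ are $o(\gamma_k)$, the latter because $a>b+4$. For each fixed $\epsilon\in(0,1)$, it follows that eventually
$$E_{k+1}-\epsilon\Gamma_{k+1}\le(1-\gamma_k/2)(E_k-\epsilon\Gamma_k)+C\mu_k/k.$$
By (7), $E_k\le\epsilon\Gamma_k+C/(k\eta_k)$. Choose $\epsilon$ small and put $\omega_k=\mu_k^{-3-b}/k$. Then
$$\|d_k-g_k\|+e_k+\mu_k^{-3}r_k\le\tfrac18\|g_k\|+C\omega_k.\tag{9}$$
The schedule gives $\omega_k\le C\mu_k$ and $\alpha_k\omega_k\le C\mu_k/k$.

*Step 3: interpolation.* Let $g(\tau)=\nabla\varphi_{\mu(\tau)}(x(\tau))$. By (9), $\Delta_k\le C\alpha_k\|g_k\|+C\mu_k/k$. Hence, on $[k,k+1]$,
$$\|g(\tau)-g_k\|\le C\alpha_k\mu_k^{-3}\|g_k\|+C\mu_k^{-2}/k.\tag{10}$$
Since $\alpha_k\mu_k^{-3}\to0$ and $\alpha(\tau)/\alpha_k\to1$, inequalities (9) and (10) give
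$$\Big\|\frac{dx}{d\tau}+\alpha(\tau)g(\tau)\Big\|\le\tfrac12\alpha(\tau)\|g(\tau)\|+\frac{C\mu(\tau)}{\tau+1}.$$
For $t=1/\mu(\tau)$, we have $t\,d/dt=p^{-1}(\tau+1)\,d/d\tau$. This yields (3) with $A=\bar\alpha\bar\mu^{1/p}/p$ and $q=1/p-a$. ∎

**Proof of Proposition 3.2.** At $y^*_\mu(x)$ we have $\nabla_yf=-\mu\lambda\nabla_yF/(1-\mu)$. Differentiating $\nabla_y\psi_\mu=0$ in $\mu$ therefore gives $\partial_\mu y^*_\mu=-\lambda v^*_\mu/(1-\mu)$. Hence
$$t\partial_tV=-\mu\partial_\mu\varphi_\mu=\frac{\mu\lambda}{1-\mu}\langle v^*_\mu,Hv^*_\mu\rangle\ge\lambda^2\sigma\mu^2\|v^*_\mu\|^2.$$
Apply Lemma A.1 to the bounded function $V$. ∎

## C Proof of Theorem 3.2

*Assertions 1 and 2.* Assertion 1 follows from Theorem 3.1 and Proposition 3.1. Theorem 3.1 also gives
$$V(x(t),t)=\ell(t)/(At^q)+o(t^{-q}),\qquad q>0.$$
The first term on the right is bounded and definable, so it converges at a power rate. Together with (8), this proves assertion 2.

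*Assertion 3.* The integral bound in Theorem 3.1 becomes $\int^\infty\tau\alpha(\tau)^2\|g(\tau)\|^2d\tau<\infty$. By (10), $\|g_k\|\le2\|g(\tau)\|+C\mu_k^{-2}/k$. Since $\sum_k\alpha_k^2\mu_k^{-4}/k<\infty$, we get
$$\sum_k k\alpha_k^2\|g_k\|^2<\infty.\tag{11}$$
The weights $k\alpha_k^2$ sum to order $K^{2(1-ap)}$ over $K/2\le k\le K$, while the corresponding part of (11) tends to zero. This proves the first bound.

At $(x_k,y_k^*)$, we have $\nabla F-[D(\nabla_y\psi_{\mu_k})]^\top v_k^*=(g_k,0)$. The matrix $D(\nabla_y\psi_{\mu_k})$ differs from $J$ by $O(\mu_k)$. Therefore
$$\|\nabla F(z_k)-J(z_k)^\top v_k\|\le\|g_k\|+C\big(\mu_k\|v_k^*\|+\mu_k^{-2}r_k+e_k\big).$$
By (8), $\|v_k\|\|\nabla_yf(z_k)\|\le C\mu_k(\|v_k^*\|+e_k)$. Combining these estimates with (9) and Proposition 3.2 gives
$$\mathrm{KKT}^+(z_k,v_k)\le C\big(\|g_k\|^2+\mu_k^\delta\big).\tag{12}$$
The second bound follows. The minimizing indices tend to infinity, so a convergent subsequence gives a certified cluster point.

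*Assertion 4.* Let $N=\lfloor c\mu_k^3/\alpha_k\rfloor$ with $c$ small. Eventually $1\le N\le k$. Iterating (10) gives
$$\|g_j\|\ge\tfrac12\|g_k\|-\frac{C\mu_k}{k\alpha_k}\qquad(k\le j\le k+N).$$
By (11), one of these indices satisfies $\|g_j\|^2\le C/(Nk\alpha_k^2)$. As $k\alpha_k\to\infty$, we conclude that
$$\|g_k\|^2\le\frac{C}{k\alpha_k\mu_k^3}=O\big(k^{-1+(a+3)p}\big).$$
Now use (12). ∎

## D Proof of Theorem 3.3

In this section, all selections are globally subanalytic. For $z\in M$, define
$$\mathcal N(z)=\Big\{\lim_jJ(z_j)^\top v_j:\ z_j\to z,\ \|v_j\|\|\nabla_yf(z_j)\|\to0\Big\}.$$
This set depends only on $f$ and is invariant under scalar multiplication. The map $\mathcal N$ has closed graph and is globally subanalytic over $M\cap\mathcal B$. A feasible point $z$ is certified exactly when $\nabla F(z)\in\mathcal N(z)$.

*Assertion 1.* We use the standard penalty argument, as in [22]. Let $\bar z$ locally minimize any $C^1$ function $\Phi$ on $M$. On a small closed ball about $\bar z$, let $z_j$ minimize
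$$\Phi(z)+\|z-\bar z\|^2+\tfrac j2\|\nabla_yf(z)\|^2.$$
Comparison with $\bar z$ shows that every cluster point is feasible and equals $\bar z$. The same comparison then gives $j\|\nabla_yf(z_j)\|^2\to0$. With $v_j=-j\nabla_yf(z_j)$, first-order optimality yields
$$\nabla\Phi(\bar z)\in\mathcal N(\bar z).\tag{13}$$
Take $\Phi=F$.

*Assertion 2.* We prove a projection formula of the kind found in [21, 23]:
$$\mathcal N(z)\perp T_zM_i\qquad(z\in M_i).\tag{14}$$

First, suppose that a definable $\chi(s,t)$ converges pointwise to $\chi_\infty(s)$ on an interval. Then $\partial_s\chi\to\chi_\infty'$ for all but finitely many $s$. To see this, decompose the plane so that each component of $\chi$ is convex or concave in $s$ on every band. Any $s$ that is not a limit of a separating graph has a neighborhood lying in one band for large $t$. Derivatives of convergent convex functions converge wherever the limit is differentiable.

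Now let $\gamma(s)$ be a globally subanalytic $C^1$ curve in $M\cap\mathcal B$, and let $w(s)\in\mathcal N(\gamma(s))$ be a selection. We claim that $\langle w(s),\gamma'(s)\rangle=0$ for some $s$. Select $z(s,t)\in\mathcal B$ and $v(s,t)$ with
$$\|z-\gamma(s)\|+\|J(z)^\top v-w(s)\|+\|v\|\|u\|\le1/t,\qquad u(s,t)=\nabla_yf(z(s,t)).$$
For each $s$, either $u$ is eventually zero, or $t^ru$ has a finite nonzero limit for some rational $r$. These countably many alternatives define subanalytic sets of values of $s$, so one of them holds on an interval.

In the first case, decompose compatibly with $\{u=0\}$. This shows that, for generic $s$ in the interval, $\partial_su=0$ eventually. In the second case, the preceding derivative fact applied to $t^ru$ gives $\|\partial_su\|=O(\|u\|)$ for generic $s$. Also $\partial_sz\to\gamma'(s)$ for generic $s$. In both cases,
$$\langle w(s),\gamma'(s)\rangle=\lim_t\langle J(z)^\top v,\partial_sz\rangle=\lim_t\langle v,\partial_su\rangle=0.$$

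Decompose $M\cap\mathcal B$ into cells. Suppose (14) fails on a relatively open subset of a cell. On a smaller open subset, there is then a continuous selection of $\mathcal N$ with nonzero tangential part. A short subanalytic curve in the cell, tangent to that part at one point, contradicts the claim. Thus (14) fails only on a subset of lower dimension. Remove its relative closure, decompose the removed set, and repeat. The process ends after finitely many rounds and proves (14). Finiteness of the values follows from (D4).

*Assertion 3.* Let $Z$ be the closure of the critical values of the projections $M_i\to\mathbb R^n$. By (D4), $\dim Z<n$. If $x\notin Z$, every point of $M_i$ over $x$ lies on a local $C^1$ section with graph in $M_i$.

Fix $\bar x\notin Z$ with $\bar z=(\bar x,y^*(\bar x))\in\mathcal B$, and let $Y$ be such a section through $\bar z$. Near $\bar x$, we have $\varphi(x)\le F(x,Y(x))$. Strong convexity therefore keeps $y^*(x)$ bounded. Its cluster points as $x\to\bar x$ are feasible and optimal, so $y^*(x)\to y^*(\bar x)$. The same argument then applies at all nearby points. Thus $y^*$ and $\varphi$ are continuous and subanalytic near $\bar x$, and $\varphi$ is $C^1$ on a dense open subanalytic subset $O$ of a small ball.

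For $x\in O$, the point $z=(x,y^*(x))$ locally minimizes $F-\varphi$ on $M$. By (13),
$$\nabla F(z)-(\nabla\varphi(x),0)\in\mathcal N(z).$$
Divide by $1+\|\nabla\varphi(x)\|$ and let $x\to\bar x$. Every subsequential limit has the form
$$\varrho\nabla F(\bar z)-(\zeta,0)\in\mathcal N(\bar z),\qquad\varrho\ge0,\quad\varrho+\|\zeta\|=1.$$
Let $g$ be the gradient of $F(x,Y(x))$ at $\bar x$. Applying (14) to the tangent vectors of the section gives $\zeta=\varrho g$. Hence $\varrho>0$, $\nabla\varphi(x)\to g$ within $O$, and $\nabla F(\bar z)-(g,0)\in\mathcal N(\bar z)$.

Almost every segment in the ball meets the complement of $O$ in a finite set. Integrating along such segments and using continuity shows that $\varphi$ is differentiable at $\bar x$ with gradient $g$. If $g=0$, the last inclusion shows that $\bar z$ is certified. Conversely, if $\bar z$ is certified, (14) gives $g=0$.

*Assertion 4.* Let $J(z_j)^\top v_j\to w\in\mathcal N(\bar z)$ as in the definition, and let $z_j'$ be a nearest point of $M$ to $z_j$. By (5),
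$$\|(J(z_j')-J(z_j))^\top v_j\|\le C\|v_j\|\|\nabla_yf(z_j)\|\to0.$$
Each $J(z_j')^\top v_j$ is a Fréchet normal to $M$, since $\langle v_j,\nabla_yf\rangle$ vanishes on $M$. Thus $w$ is a limiting normal at $\bar z$. For the zero set of a $C^1$ map satisfying a local error bound, every limiting normal lies in the range of the transposed Jacobian [26, Theorem 4.1]. Taking $w=\nabla F(\bar z)$ shows that a certified point is a KKT point. The converse follows by taking constant sequences. ∎

## E Proof of Theorem 3.4

Let $\bar z=(\bar x,\bar y)$ be a certified cluster point from Theorem 3.2. We first show that $\bar y=y^*(\bar x)$.

In case (a), take any $y'\in S(\bar x)\cap\mathcal B_y$ and a local section $Y$ through it. Since $y_k^*$ minimizes $\psi_{\mu_k}(x_k,\cdot)$ and $Y(x_k)$ minimizes $f(x_k,\cdot)$,
$$F(x_k,y_k^*)\le F(x_k,Y(x_k)).$$
Passing to the limit gives $F(\bar x,\bar y)\le F(\bar x,y')$. Thus $\bar y$ is a local minimizer of $F(\bar x,\cdot)$ on $S(\bar x)$, and it is the global minimizer by convexity.

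In case (b), Theorem 3.3(4) gives $\nabla_yF(\bar z)=\nabla^2_{yy}f(\bar z)v$ for some $v$. For $y'\in S(\bar x)$, the gradient $\nabla_yf(\bar x,\cdot)$ vanishes on the segment from $\bar y$ to $y'$. Hence $\nabla^2_{yy}f(\bar z)(y'-\bar y)=0$ and $\langle\nabla_yF(\bar z),y'-\bar y\rangle=0$. Convexity again gives $\bar y=y^*(\bar x)$.

In both cases, $\bar F=\varphi(\bar x)$. The continuous subanalytic function
$$\Xi(z)=\|x-\bar x\|+\|\nabla_yf(z)\|+|F(z)-\bar F|$$
therefore vanishes only at $\bar z$. The Łojasiewicz inequality on the compact set $\overline{\mathcal B}$ [24] gives $\|z-\bar z\|\le C\,\Xi(z)^\delta$. Assertions 1 and 2 of Theorem 3.2 now yield convergence of $z_k$ at the stated rates. The stationarity conclusions follow from assertions 3 and 4 of Theorem 3.3. ∎
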